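# MISSO as MISO with Lifted Surrogates: A Short Convergence Proof for Nonconvex and Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The MISSO method minimizes a finite sum by storing a Monte Carlo surrogate for each term and refreshing one surrogate per iteration. These surrogates need not majorize the objective, and the existing analysis tracks the age and the error of each of them. We avoid this by adding to each surrogate a constant that covers its error. The lifted surrogates are majorants and produce the same iterates. One descent inequality then gives both non-asymptotic bounds of the main MISSO theorem, as well as almost sure convergence. The theorem as printed needs three corrections, and we give a counterexample for each. We prove the corrected statement, which keeps the original constants and rate.

## 1 Introduction

Our subject is the constrained finite-sum problem

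$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\frac1n\sum_{i=1}^n\mathcal L_i(\theta),\tag{1}$$

with $\Theta\subset\mathbb R^p$ convex and compact. The terms $\mathcal L_i$ are bounded below, and need be neither convex nor smooth.

The MISO method of Mairal (2015) stores a majorant of each $\mathcal L_i$, refreshes one at random, and minimizes their average. Mairal proved asymptotic stationarity by telescoping the values of this average. Karimi et al. (2019) obtained a non-asymptotic rate in this framework for incremental EM. Further rates for exact surrogates are due to Qian et al. (2019) and Powell & Lyu (2024). For non-incremental majorization-minimization, Buser et al. (2026) treat Monte Carlo surrogates and Shao et al. (2026) treat inexact minimization.

The MISSO method of Karimi et al. (2022), cited below as [KWML], is both incremental and Monte Carlo. Its main guarantee is Theorem 1 of [KWML], for which we know of no proof besides the original. That proof estimates fresh and stored sampling errors separately, computes the law of the last access times, and rearranges a double sum. Almost sure convergence requires a second recursion, with four error terms, and an auxiliary convergence lemma.

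We use instead that *the algorithm is unchanged when constants are added to its surrogates*. Suitable constants turn a run of MISSO into a run of MISO whose majorants are slightly loose at the current point. The ingredients have precedents. Devolder et al. (2014) shift an inexact model by its error to make it one-sided, and Parizi et al. (2019) study majorants that do not touch the objective. The telescoping and the passage from surrogate gap to stationarity are from Mairal (2015, Propositions 2.5 and 3.1), and both also appear in [KWML]. Our contributions are:

- We derive both bounds of the main theorem from a single pathwise inequality. The proof uses neither the law of the access times nor any auxiliary lemma.
- We obtain almost sure convergence from the same inequality, without assuming monotone batch sizes.
- We show that the printed theorem is false as it stands. It omits the error of the initial batches, it treats the starting point as a minimizer, and its derivative assumption differs from the one its proof uses. We correct these three points and change nothing else.

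Section 2 recalls the method, Section 3 states the results, and Section 4 gives the counterexamples. Appendix A contains the complete proofs.

**Notations.** We write $[\![1,n]\!]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and set $f'(\theta,d):=\lim_{s\downarrow0}(f(\theta+sd)-f(\theta))/s$. As in [KWML], the directional derivatives and minimizers that appear are assumed to exist, and all random quantities to be measurable.

## 2 Incremental Minimization with Monte Carlo Surrogates

Each term $\mathcal L_i$ has an exact surrogate $\widehat{\mathcal L}_i(\cdot;\bar\theta)$ at every anchor $\bar\theta\in\Theta$. The first two assumptions are those of [KWML].

**H1.** *The function $\widehat{\mathcal L}_i(\cdot;\bar\theta)$ is convex, is at least $\mathcal L_i$ on $\Theta$, and equals $\mathcal L_i$ at $\bar\theta$.*

**H2.** *There is a constant $L$ such that, for all anchors $\bar\theta_1,\dots,\bar\theta_n\in\Theta$, the gap $\widehat e:=\frac1n\sum_i\widehat{\mathcal L}_i(\cdot;\bar\theta_i)-\mathcal L$ is defined near $\Theta$, is differentiable on $\Theta$, and satisfies $\|\nabla\widehat e\|^2\le2L\widehat e$ on $\Theta$.*

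The exact surrogate is the mean of a function $r_i(\theta;\bar\theta,z)$ when $z$ has a distribution $p_i(\cdot;\bar\theta)$. A *batch* $z_1,\dots,z_M$ at $\bar\theta$ is drawn either i.i.d. from this distribution or from a Markov chain that leaves it invariant. The chain need not start in equilibrium. We write $\mathbb E_{\bar\theta}$ for expectation over the batch. The batch defines a Monte Carlo surrogate and its error:

$$\widetilde{\mathcal L}_i(\theta;\bar\theta):=\frac1M\sum_{m=1}^Mr_i(\theta;\bar\theta,z_m),\qquad \eta(\theta):=\widetilde{\mathcal L}_i(\theta;\bar\theta)-\widehat{\mathcal L}_i(\theta;\bar\theta).$$

---

**Algorithm 1** MISSO [KWML].

1. Fix $\theta^{(0)}\in\Theta$ and positive integers $M_{(0)},M_{(1)},\dots$
2. For each $i$, store $\widetilde{\mathcal A}_i^0:=\widetilde{\mathcal L}_i(\cdot;\theta^{(0)})$, built from a batch of size $M_{(0)}$.
3. For $k=0,1,\dots$:
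   - Draw $i_k$ uniformly from $[\![1,n]\!]$, independently of the past.
   - Store $\widetilde{\mathcal A}_{i_k}^{k+1}:=\widetilde{\mathcal L}_{i_k}(\cdot;\theta^{(k)})$, built from a fresh batch of size $M_{(k)}$. Keep $\widetilde{\mathcal A}_i^{k+1}:=\widetilde{\mathcal A}_i^k$ for $i\ne i_k$.
   - Let $\theta^{(k+1)}$ minimize $\sum_i\widetilde{\mathcal A}_i^{k+1}$ over $\Theta$.

---

Let $\tau_i^k$ be the last iteration before $k$ at which $i$ was drawn, or $0$ if there is none. Put

$$\widetilde{\mathcal L}^{(k)}:=\frac1n\sum_{i=1}^n\widetilde{\mathcal A}_i^k,\qquad \widehat e^{(k)}:=\frac1n\sum_{i=1}^n\widehat{\mathcal L}_i(\cdot;\theta^{(\tau_i^k)})-\mathcal L,\qquad a_k:=M_{(k)}^{-1/2}.$$

## 3 Convergence Analysis

Two further assumptions concern the samples.

**H3.** *Each $r_i(\cdot;\bar\theta,z)$ is convex and bounded below on $\Theta$.*

**H4.** *There are finite constants $C_{\mathsf r},C_{\mathsf{gr}}$ such that, for all $i$, $\bar\theta$ and $M$,*

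$$\text{(a)}\quad\mathbb E_{\bar\theta}\Big[\sup_{\theta\in\Theta}|\eta(\theta)|\Big]\le\frac{C_{\mathsf r}}{\sqrt M},\qquad\text{(b)}\quad\mathbb E_{\bar\theta}\Big[\sup_{\theta\ne\vartheta\in\Theta}\frac{|\eta'(\theta,\vartheta-\theta)|}{\|\vartheta-\theta\|}\Big]\le\frac{C_{\mathsf{gr}}}{\sqrt M}.$$

H3 and H4(a) are as in [KWML], and H4(b) is discussed below. Our proofs use neither H3 nor the convexity in H1.

**Stationarity measure.** We measure the steepest feasible rate of descent,

$$g_-(\theta):=\max\Big\{0,\ -\inf_{\vartheta\in\Theta\setminus\{\theta\}}\frac{\mathcal L'(\theta,\vartheta-\theta)}{\|\vartheta-\theta\|}\Big\},$$

which vanishes exactly at the stationary points of (1).

For a horizon $N\ge1$, called $K_{\max}$ in [KWML], define

$$\overline M:=\sum_{k<N}a_k,\qquad \Delta:=2nL\,\mathbb E\big[\widetilde{\mathcal L}^{(0)}(\theta^{(0)})-\widetilde{\mathcal L}^{(N)}(\theta^{(N)})\big]+4LC_{\mathsf r}\overline M.$$

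These are the quantities of [KWML]. We also need the initialization term

$$R:=\sum_{i=1}^n\mathbb E\big[a_0-a_{\tau_i^N}\big]\le na_0.$$

It is zero for constant batch sizes, and nonpositive if no batch is larger than the initial ones.

---

**Theorem 1.** *Assume H1, H2 and H4(a). Let $K$ be uniform on $\{0,\dots,N-1\}$ and independent of the run. Then*

$$\mathbb E\big[\|\nabla\widehat e^{(K)}(\theta^{(K)})\|^2\big]\le\frac{\Delta+2LC_{\mathsf r}R}{N}.\tag{2}$$

*If H4(b) also holds, then*

$$\mathbb E\big[g_-(\theta^{(K)})\mathbf 1_{K\ge1}\big]\le\sqrt{\frac{\Delta+2LC_{\mathsf r}R}{N}}+\frac{C_{\mathsf{gr}}}{N}\big(\overline M+R\big).\tag{3}$$

---

**Relation to the printed statement.** Theorem 1 of [KWML] differs from this one in three ways.

1. *It has no indicator.* Its proof uses that $\theta^{(k)}$ minimizes $\widetilde{\mathcal L}^{(k)}$, which can fail at $k=0$. Removing the indicator from (3) adds exactly $g_-(\theta^{(0)})/N$.

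2. *It has no $R$.* Equation (23) of [KWML] omits the event that index $i$ has not yet been drawn. The numbers $b_k:=\mathbb E[a_{\tau_i^k}]$ satisfy $b_k=a_k+n(b_k-b_{k+1})$. Hence the sum $\sum_{k<N}b_k$, bounded there by $\overline M$, equals $\overline M+R$. Our constants are therefore exactly those of the original argument once this omission is repaired.

3. *Its derivative assumption is different.* In place of H4(b), it reads
$$\mathbb E_{\bar\theta}\Big[\sup_{\theta\ne\bar\theta}\frac{|\eta'(\theta,\theta-\bar\theta)|^2}{\|\theta-\bar\theta\|^2}\Big]\le\frac{C_{\mathsf{gr}}}{\sqrt M}.\tag{4}$$
This has a square and covers only directions along rays from the anchor. At the end of its Appendix A.1, [KWML] applies the assumption without the square and in all feasible directions, which is H4(b).

Section 4 shows that undoing any one of these changes makes the theorem false.

**Iteration complexity.** The proof also gives

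$$\Delta+2LC_{\mathsf r}R\le2nL\big(\mathcal L(\theta^{(0)})-\inf_\Theta\mathcal L\big)+4LC_{\mathsf r}\big(na_0+\overline M\big).\tag{5}$$

If $\sum_ka_k<\infty$, the right side of (3) is thus $\mathcal O(\sqrt{nL/N}+n/N)$. It falls below $\sqrt\epsilon$ after $\mathcal O(n/\epsilon)$ iterations, the order announced in [KWML]. Taking $C_{\mathsf r}=C_{\mathsf{gr}}=0$ gives the rate for MISO.

The asymptotic result of [KWML] follows as well, with H4(b) in place of (4).

---

**Theorem 2.** *Assume H1, H2, H4 and $\sum_ka_k<\infty$. Almost surely, $g_-(\theta^{(k)})\to0$ and $\mathcal L(\theta^{(k)})$ converges to a finite limit.*

---

## 4 Counterexamples to the Printed Statement

Each example satisfies H1–H4, and also satisfies (4) with a finite constant.

### 4.1 The starting point

Take $n=1$, $\Theta=[0,1]$, $\theta^{(0)}=1$, and let $r_1$, $\widehat{\mathcal L}_1$ and $\mathcal L$ all equal $\theta^2/2$. Then $C_{\mathsf r}=C_{\mathsf{gr}}=0$, and H2 holds with any $L>0$. We have $g_-(\theta)=\theta$, $\theta^{(k)}=0$ for $k\ge1$, and $\Delta=L$. Without the indicator, (3) would say $1/N\le\sqrt{L/N}$. This fails for $L<1/N$.

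### 4.2 The initial batches

Take $n=8$, $\Theta=[0,1]$, $\theta^{(0)}=1$, $\mathcal L_i=\theta^2/2$ and $r_i=\theta^2/2-z\theta$. Let the chain on $\{0,1\}$ start at $1$, move to $0$ and stay there. Then $\widehat{\mathcal L}_i=\mathcal L_i$ and $\eta(\theta)=-\theta/M$. So $C_{\mathsf r}=C_{\mathsf{gr}}=1$, and any $L>0$ is admissible.

Choose $M_{(k)}=(k+1)^4$, so that $\overline M<\pi^2/6$. The iterates satisfy

$$g_-(\theta^{(k)})=\theta^{(k)}=\frac18\sum_{i=1}^8\frac1{M_{(\tau_i^k)}},\qquad\widetilde{\mathcal L}^{(k)}(\theta^{(k)})=-\tfrac12(\theta^{(k)})^2.$$

Almost surely every index is drawn infinitely often, so $\theta^{(k)}\to0$. By bounded convergence, $\Delta\to L(2\pi^2/3-8)<0$ as $N\to\infty$. Hence (2) is false without $R$.

The last term of (3) also needs $R$. Counting the indices not yet drawn gives $\mathbb E[\theta^{(k)}]\ge(7/8)^k$, so $\sum_{1\le k<N}\mathbb E[g_-(\theta^{(k)})]>6$ for large $N$. Without $R$ in that term, letting $L\downarrow0$ in (3) would bound this sum by $\overline M<2$.

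### 4.3 The derivative assumption

Take $n=1$, $N=2$, $M_{(k)}=1$ and $0<\delta\le1$. Write $\theta=(x,y)\in[0,1]\times[-\delta,\delta]$ and start at the origin. With i.i.d. uniform signs $z$, let

$$\mathcal L=\tfrac12y^2,\qquad r_1=\tfrac12\big(y-\delta z(x-\bar x)\big)^2+\delta^2zx.$$

Then $\widehat{\mathcal L}_1=\mathcal L+\frac12\delta^2(x-\bar x)^2$, so H2 holds with $L=\delta^2$. The error $\eta$ is the sample mean of the signs times $h:=\delta^2x-\delta y(x-\bar x)$, and

$$|h|\le2\delta^2,\qquad|h'(\theta,\theta-\bar\theta)|\le4\delta^2|x-\bar x|,\qquad\|\nabla h\|^2\le5\delta^2.$$

Thus we may take $C_{\mathsf r}=2\delta^2$, and (4) holds with $C_{\mathsf{gr}}=\mathcal O(\delta^2)$. The latter remains true if we only remove the square from (4), or only extend it to all directions. Since $\widetilde{\mathcal L}^{(0)}(\theta^{(0)})=0$ and $r_1\ge-\delta^2$, we have $\Delta\le18\delta^4$. Also $R=0$, so the right side of (3) would be $\mathcal O(\delta^2)$.

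However, $\theta^{(1)}$ equals $(0,0)$ or $(1,-\delta)$ with equal probability, and $g_-(x,y)=|y|$. The left side of (3) is therefore $\delta/4$, which is larger for small $\delta$.

## 5 Conclusion

Lifting each Monte Carlo surrogate by its own error restores majorization without moving the iterates. Each error is then paid for once, when its batch is drawn, however long the batch stays in memory. The corrected finite-time bounds and the almost sure convergence of MISSO both follow from the resulting descent inequality.

## References

E. Buser, J. Chung, H. Díaz and A. K. Saibaba. A majorization-minimization with Monte Carlo approach for hyperparameter estimation. arXiv:2605.13620, 2026.

O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

B. Karimi, H.-T. Wai, E. Moulines and M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.

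[KWML] B. Karimi, H.-T. Wai, E. Moulines and P. Li. MISSO: Minimization by incremental stochastic surrogate optimization for large scale nonconvex and nonsmooth problems. Manuscript. A version appeared in *ALT*, PMLR 167:606–637, 2022. Our numbering and our comments on the printed statement refer to the manuscript.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization*, 25(2):829–855, 2015.

S. N. Parizi, K. He, R. Aghajani, S. Sclaroff and P. Felzenszwalb. Generalized majorization-minimization. *ICML*, 2019.

W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. *ICML*, 2024.

X. Qian, A. Sailanbayev, K. Mishchenko and P. Richtárik. MISO is making a comeback with better proofs and rates. arXiv:1906.01474, 2019.

M. Shao, W.-K. Ma, Y.-F. Liu and M. Xu. First-order methods for multiuser MISO sum-rate maximization: Part I. arXiv:2612.45883, 2026.

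## A Proofs of the Convergence Results

### A.1 Proof of Theorem 1

**Lifting.** Add to each supremum in H4 the slack in its inequality. This attaches to every batch two random variables $u,v\ge0$ such that, for all $\theta,\vartheta\in\Theta$,

$$|\eta(\theta)|\le u,\qquad|\eta'(\theta,\vartheta-\theta)|\le v\|\vartheta-\theta\|,\qquad\mathbb E_{\bar\theta}[(u,v)]=\frac{(C_{\mathsf r},C_{\mathsf{gr}})}{\sqrt M}.\tag{6}$$

Let $(u_i^k,v_i^k)$ belong to the batch stored in $\widetilde{\mathcal A}_i^k$, and let $\bar v_k:=\frac1n\sum_iv_i^k$. Fixing the whole index sequence fixes $\tau_i^k$ and does not alter how batches are sampled. So, given that sequence, $(u_i^k,v_i^k)$ has mean $(C_{\mathsf r},C_{\mathsf{gr}})\,a_{\tau_i^k}$.

For a parameter $t\ge0$, define

$$\mathcal B_i^k:=\widetilde{\mathcal A}_i^k+u_i^k+tv_i^k,\qquad U_k:=\frac1n\sum_{i=1}^n\mathcal B_i^k(\theta^{(k)}).$$

When $t=0$, neither $v$ nor H4(b) is needed. By (6) and H1, $\mathcal B_i^k\ge\widehat{\mathcal L}_i(\cdot;\theta^{(\tau_i^k)})+tv_i^k\ge\mathcal L_i$. Averaging over $i$ gives

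$$U_k-\mathcal L(\theta^{(k)})\ \ge\ \widehat e^{(k)}(\theta^{(k)})+t\bar v_k\ \ge\ 0.\tag{7}$$

**Descent.** Again by (6) and H1, the fresh majorant $\mathcal B_{i_k}^{k+1}$ exceeds $\mathcal L_{i_k}$ at $\theta^{(k)}$ by at most $w_k:=2u_{i_k}^{k+1}+tv_{i_k}^{k+1}$. This has mean $(2C_{\mathsf r}+tC_{\mathsf{gr}})a_k$. The lifts are constant in $\theta$, so $\theta^{(k+1)}$ minimizes $\sum_i\mathcal B_i^{k+1}$. Comparing it with $\theta^{(k)}$ gives

$$nU_{k+1}\le nU_k-\big[\mathcal B_{i_k}^k(\theta^{(k)})-\mathcal L_{i_k}(\theta^{(k)})\big]+w_k.\tag{8}$$

The bracket is nonnegative, so $\inf_\Theta\mathcal L\le U_k\le U_0+\frac1n\sum_{j<k}w_j$. Since $U_0$ is integrable by (6), so is every $U_k$.

As $i_k$ is uniform, the bracket has conditional mean $U_k-\mathcal L(\theta^{(k)})$ given the past. Taking expectations in (8) and summing,

$$\sum_{k<N}\mathbb E\big[U_k-\mathcal L(\theta^{(k)})\big]\le n\,\mathbb E[U_0-U_N]+(2C_{\mathsf r}+tC_{\mathsf{gr}})\overline M.\tag{9}$$

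The lifts contribute $(C_{\mathsf r}+tC_{\mathsf{gr}})R$ to $n\,\mathbb E[U_0-U_N]$, by the definition of $R$. With (7), we obtain

$$\sum_{k<N}\mathbb E\big[\widehat e^{(k)}(\theta^{(k)})\big]+t\sum_{k<N}\mathbb E[\bar v_k]\le D+tC_{\mathsf{gr}}(\overline M+R),\tag{10}$$

where $D:=n\,\mathbb E[\widetilde{\mathcal L}^{(0)}(\theta^{(0)})-\widetilde{\mathcal L}^{(N)}(\theta^{(N)})]+C_{\mathsf r}(2\overline M+R)$. Note that $2LD=\Delta+2LC_{\mathsf r}R$.

**The two bounds.** Setting $t=0$ in (10) and applying H2 proves (2). Neither $D$ nor the two sums depend on $t$. Dividing (10) by $t$ and letting $t\to\infty$ therefore gives $\mathbb E[\bar v_K]\le C_{\mathsf{gr}}(\overline M+R)/N$.

For $k\ge1$, the point $\theta^{(k)}$ minimizes $\widetilde{\mathcal L}^{(k)}$ on the convex set $\Theta$, so all feasible directional derivatives of $\widetilde{\mathcal L}^{(k)}$ are nonnegative there. The difference $\widetilde{\mathcal L}^{(k)}-\mathcal L$ is $\widehat e^{(k)}$ plus the average of the stored errors $\eta$. By Cauchy–Schwarz and (6), its derivative at $\theta^{(k)}$ along $d=\vartheta-\theta^{(k)}$ is at most $(\|\nabla\widehat e^{(k)}(\theta^{(k)})\|+\bar v_k)\|d\|$. Hence

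$$g_-(\theta^{(k)})\le\|\nabla\widehat e^{(k)}(\theta^{(k)})\|+\bar v_k\qquad(k\ge1).\tag{11}$$

Take $k=K$. Jensen's inequality, (2) and the bound on $\mathbb E[\bar v_K]$ now give (3). $\square$

To obtain (5), note that $D$ is the right side of (9) at $t=0$. In that case $\mathbb E[U_0]\le\mathcal L(\theta^{(0)})+2C_{\mathsf r}a_0$ and $U_N\ge\inf_\Theta\mathcal L$.

### A.2 Proof of Theorem 2

Take $t=1$. The series $\sum_kw_k$ has finite mean, so it converges almost surely. By (7) and (8), the sequence $U_k-\frac1n\sum_{j<k}w_j$ is then bounded below and nonincreasing. Thus $U_k$ has a finite limit almost surely.

The right side of (9) is bounded above uniformly in $N$. The nonnegative terms $U_k-\mathcal L(\theta^{(k)})$ are therefore almost surely summable, and tend to zero. It follows that $\mathcal L(\theta^{(k)})$ converges to $\lim_kU_k$. By (7), $\widehat e^{(k)}(\theta^{(k)})\to0$ and $\bar v_k\to0$. Finally, H2 and (11) give $g_-(\theta^{(k)})\to0$. $\square$
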